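# Correlation Curves under Rough Heteroscedasticity: The Limits of Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The correlation curve of Bjerve and Doksum depends on the ratio of the regression slope to the residual scale, so it can be constant while both vary rapidly. We determine how well it can then be estimated. The covariate is uniform, the residual variance is bounded above and away from zero and has Lipschitz constant $n^\gamma$, and the residuals have bounded fourth moments and a shape that may depend on the covariate.

For constant curves and $\gamma<1$ we find the minimax rate. Its exponent is piecewise linear in $\gamma$, has infinitely many pieces, and falls from $1/2$ towards $1/3$. At $\gamma=1$ the risk tends to zero more slowly than any power of $n$. For $\gamma>1$ no estimate is uniformly consistent. Away from the points $\gamma=2,3/2,4/3,\dots$, the minimax risk for constant or Lipschitz curves then converges to a limit, which we express exactly through polynomial approximation of the square root.

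For convex, compact and regular families of residual distributions, the last result extends to other location and scale parameters. In a normal mixture model, consistent estimation is possible for every Lipschitz constant with the mean absolute deviation, for constants $o(n^2)$ with Gini's mean difference, and only up to $n^{1+o(1)}$ with the standard deviation or the interquartile range.

**1. Introduction.** When the strength of the relation between a response $Y$ and a covariate $X$ changes with $X$, a single correlation coefficient is a poor summary. Motivated by examples from psychology and finance, Bjerve and Doksum (1991) replaced it by the correlation curve

$$\rho(x)=g(\theta(x)),\qquad \theta(x)=\frac{\sigma_1m'(x)}{\sigma(x)},\qquad g(t)=\frac{t}{\sqrt{1+t^2}}. \tag{1.1}$$

Here $m(x)$ and $\sigma(x)$ are the conditional mean and standard deviation of $Y$, and $\sigma_1$ is the standard deviation of $X$. Other location and scale parameters give other curves.

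The curve sees $m'$ and $\sigma$ only through their ratio. Consider an instrument whose gain varies across its range and acts equally on increments of the signal and on the noise. Its slope and residual scale fluctuate together, while its correlation curve stays flat. One would like the accuracy of estimation to depend on the regularity of the curve and not on that of the gain. This paper finds how far that is possible.

Bjerve and Doksum sought consistency under few smoothness conditions. Their Theorem 5.1 concerns a nearest neighbor estimate of a smoothed version of the curve, and its proof uses a Lipschitz condition on $\sigma^2$. If the Lipschitz constant $L$ is allowed to grow, their bounds for equally spaced covariates require $L=o(n^{1/2})$. Doksum, Blyth, Bradlow, Meng and Zhao (1994) studied kernel estimates under smoothness conditions on the mean and the variance. Minimax rates for the variance itself were found by Wang, Brown, Cai and Levine (2008) and Shen, Gao, Witten and Han (2020). Aronow and Lopatto (2026) treat a constant variance under a rough design density. These results do not settle our question. At $L=n$, for instance, $\sigma(x)$ cannot be estimated consistently, but we shall see that $\rho(x)$ can.

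What has to be estimated is an average of $\sigma$, which is a nonlinear integral functional of the variance. For smooth integral functionals of a density in a fixed Hölder ball of exponent $s$, the rate is $n^{-1/2}+n^{-4s/(4s+1)}$; see Birgé and Massart (1995) and Kerkyacharian and Picard (1996). There is one change of regime, dictated by the quadratic term of a Taylor expansion. In our problem every term of the expansion dictates the rate over some range of $L$. Our estimate for $L\le n$ builds on the truncated higher order expansions of Kerkyacharian and Picard and of Robins, Li, Tchetgen and van der Vaart (2008).

For $L$ much larger than $n$, the closest precedents are in discrete sampling. Raskhodnikova, Ron, Shpilka and Smith (2009) obtained lower bounds from matched moments and the absence of multiple collisions. Eden, Houen, Narayanan, Rosenbaum and Tětek (2022) used collisions to estimate a sum of $N$ numbers under an imprecisely known sampling distribution. They showed that order $N^{1-1/k}$ samples are essentially optimal, where $k$ depends on the accuracy. We use these ideas together with the duality between matched moments and polynomial approximation, as in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). In this range our contribution is the exact limit of the minimax risk, for general scale parameters.

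Sections 2 and 3 state the results. Section 4 proves the lower bounds, and Sections 5 and 6 construct estimates that attain them. Section 7 treats equally spaced covariates and Section 8 gives examples.

**2. The standard correlation curve.** We observe $n$ independent copies of $(X,Y)$, where $X$ is uniform on $[0,1]$ and

$$Y=m(X)+e.$$

Let $Q_x$ be the distribution of $e$ given $X=x$. Fix $0<a<b$, $M\ge 3b^4$ and $A\ge(b/a)^{1/3}$. For $L\ge1$, let $\mathcal V(L)$ be the class of distributions satisfying the following conditions.

(i) $Q_x$ has mean zero, variance $v(x)=\sigma^2(x)\in[a^2,b^2]$, and fourth moment at most $M$.

(ii) $|v(x)-v(y)|\le L|x-y|$.

(iii) $m$ is differentiable, $|m(0)|\le A$, $|\theta(x)|\le A$, and $|\theta(x)-\theta(y)|\le A|x-y|$.

Let $\mathcal V_0(L)$ be the subclass in which the curve is constant. As in model (5.2) of Bjerve and Doksum, the standardized residuals need not have a common distribution. The minimax risk over a class $\mathcal P$ is

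$$R_n(\mathcal P)=\inf_{\hat\rho}\ \sup_{\mathcal P}\ E\sup_{0\le x\le 1}|\hat\rho(x)-\rho(x)|.$$

For $0\le\gamma<1$ define

$$r(\gamma)=\min_{j=1,2,\dots}\ \frac{j\{j-(j-1)\gamma\}}{3j-1}. \tag{2.1}$$

For $k\ge1$ let $\kappa_k$ be the least $\kappa$ for which some polynomial $p$ of degree at most $k$ satisfies

$$\sqrt v\le p(v)\le\kappa\sqrt v,\qquad a^2\le v\le b^2. \tag{2.2}$$

Then $1<\kappa_k\le b/a$, and $\kappa_k\to1$ by the Weierstrass theorem. Finally, for $\kappa\ge1$ put

$$\Psi(\kappa)=\tfrac12\max_{t\ge0}\{g(\kappa t)-g(t)\}=\frac{\kappa^{2/3}-1}{2(\kappa^{4/3}+\kappa^{2/3}+1)^{1/2}}. \tag{2.3}$$

Differentiation shows that the maximum is attained at $t_\kappa=(\kappa^{4/3}+\kappa^{2/3})^{-1/2}$. Note that $\kappa t_\kappa\le\kappa^{1/3}$.

**Theorem 2.1.** *As $n\to\infty$ the following hold.*

*(a) For each fixed $0\le\gamma<1$,*
$$R_n(\mathcal V_0(n^\gamma))\asymp n^{-r(\gamma)}.$$

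*(b) At $\gamma=1$,*
$$-\log R_n(\mathcal V_0(n))\asymp\frac{\log n}{\log\log n}.$$

*(c) Let $k\ge1$ and suppose that*
$$L_n^{k}/n^{k+1}\to\infty,\qquad L_n^{k-1}/n^k\to0. \tag{2.4}$$
*Then $R_n(\mathcal V_0(L_n))$ and $R_n(\mathcal V(L_n))$ both converge to $\Psi(\kappa_k)$.*

For $L_n=n^\gamma$, condition (2.4) reads $1+1/k<\gamma<1+1/(k-1)$, with no upper restriction when $k=1$.

**Corollary 2.1.** *$R_n(\mathcal V(L_n))\to0$ if and only if $\limsup(\log L_n/\log n)\le1$.*

**Remark 2.1.** In (2.1), term $j+1$ is smaller than term $j$ exactly when $1-\gamma<1/\{j(3j+1)\}$. Every term is therefore the minimum on some interval:

| $\gamma$ | $[0,\frac34]$ | $[\frac34,\frac{13}{14}]$ | $[\frac{13}{14},\frac{29}{30}]$ | $[\frac{29}{30},\frac{51}{52}]$ | $\cdots$ |
|---|---|---|---|---|---|
| $r(\gamma)$ | $1/2$ | $(4-2\gamma)/5$ | $(9-6\gamma)/8$ | $(16-12\gamma)/11$ | $\cdots$ |

The exponent tends to $1/3$ as $\gamma\uparrow1$. By part (b), it drops to zero at $\gamma=1$.

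**Remark 2.2.** The rates in (a) and (b) are for constant curves, and our estimates use the constants that define the class, including $L$. At $\gamma=1+1/k$ the proofs place the limit points of the risk in $[\Psi(\kappa_{k+1}),\Psi(\kappa_k)]$, but do not determine them. The lower bounds use residuals whose shape varies with $x$, and we do not claim them for a common standardized error distribution.

**3. General correlation curves.** Now let $m(x)$ and $\tau(x)=\tau(Q_x)$ be arbitrary location and scale parameters of the conditional distribution. Let $\tau_1>0$ be the same scale parameter of $X$. The curve is $\rho=g(\theta)$ with $\theta=\tau_1m'/\tau$.

Write $\|P-Q\|=\sup_B|P(B)-Q(B)|$. Let $\mathcal Q$ be a convex set of distributions on the line that is compact in this metric. We assume that the location parameter is zero on $\mathcal Q$, and that $\tau$ is positive and continuous on $\mathcal Q$. We also assume that, for some $J<\infty$, each member has a density $q$ with

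$$\int\{\sqrt{q(y-s)}-\sqrt{q(y)}\}^2dy\le Js^2\quad\text{for all }s. \tag{3.1}$$

Fix $A\ge(\max_{\mathcal Q}\tau/\min_{\mathcal Q}\tau)^{1/3}$. Let $\mathcal G(L)$ be the class defined by (iii) together with

$$Q_x\in\mathcal Q,\qquad \|Q_x-Q_y\|\le L|x-y|,$$

and let $\mathcal G_0(L)$ be its subclass with constant curve.

Let $\mathcal H_k$ be the space of functionals $H(Q)=\int h\,dQ^{\otimes k}$, where $h$ is bounded and Lipschitz on $\mathbb R^k$. These are means of U-statistics of order $k$ (Hoeffding, 1948). Extending (2.2), put

$$\kappa_k=\inf\{\kappa:\ \tau\le H\le\kappa\tau\text{ on }\mathcal Q\text{ for some }H\in\mathcal H_k\}. \tag{3.2}$$

The union of the increasing spaces $\mathcal H_k$ is an algebra that contains the constants and separates points. Hence $\kappa_k\downarrow1$ by the Stone–Weierstrass theorem. The *degree* of $\tau$ on $\mathcal Q$ is the least $d\ge1$ with $\kappa_d=1$. It is infinite if there is no such $d$.

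**Theorem 3.1.** *Assume the above conditions on $\mathcal Q$ and $\tau$.*

*(a) Under (2.4), $R_n(\mathcal G_0(L_n))$ and $R_n(\mathcal G(L_n))$ both converge to $\Psi(\kappa_k)$.*

*(b) If the degree $d$ is finite, then $R_n(\mathcal G(L_n))\to0$ if and only if $L_n^{d-1}/n^d\to0$.*

*(c) If the degree is infinite, then $R_n(\mathcal G(L_n))\to0$ if and only if $\limsup(\log L_n/\log n)\le1$.*

**Example. Normal mixtures.** Let $\mathcal N$ consist of the distributions

$$G_v=\frac{b^2-v}{b^2-a^2}N(0,a^2)+\frac{v-a^2}{b^2-a^2}N(0,b^2),\qquad a^2\le v\le b^2.$$

Each $G_v$ has mean and median zero, variance $v$, and fourth moment at most $3b^4$. Squared Hellinger distance is jointly convex, so (3.1) holds with $J=1/(4a^2)$.

On $\mathcal N$, each member of $\mathcal H_k$ is a polynomial in $v$ of degree at most $k$. Every such polynomial arises, since $\mathcal H_1$ contains a nonconstant affine function of $v$. Thus (3.2) agrees with (2.2) when $\tau$ is the standard deviation. Moreover, $\|G_v-G_{v'}\|=c_0|v-v'|$ for some $c_0>0$. For this choice of $\mathcal Q$ and $\tau$ we therefore have

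$$\mathcal G_0(c_0L)\subset\mathcal V_0(L). \tag{3.3}$$

In the proofs, $c$ and $C$ denote positive constants that depend only on the fixed quantities defining the class, and not on $n$ or $L$. Constants implied by $O(\cdot)$ may also depend on $\gamma$, $k$ and other quantities held fixed as $n\to\infty$.

**4. Lower bounds.**

**4(a). Two constant curves with nearly the same regression.** Fix $Q_*\in\mathcal Q$, probability measures $\nu_0,\nu_1$ on $\mathcal Q$, and a continuous function $\phi:[0,1]\to[0,1]$ vanishing at both ends. Divide $[0,1]$ into $N$ equal cells. Under prior $i\in\{0,1\}$, draw $F_1,\dots,F_N$ independently from $\nu_i$, and on cell $\ell$ set

$$Q_x=Q_*+\phi(u)(F_\ell-Q_*),\qquad x=(\ell-1+u)/N,\quad 0\le u\le1.$$

Put

$$s_i=\int\!\!\int_0^1\tau\big(Q_*+\phi(u)(F-Q_*)\big)\,du\,\nu_i(dF),$$

and let $\omega$ bound the oscillation of the integrand as $u$ ranges over $[0,1]$ and $F$ over the two supports. Choose $\theta_0,\theta_1\in(0,A]$ with $\theta_0s_0=\theta_1s_1$. Under prior $i$ define

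$$m(x)=\frac{\theta_i}{\tau_1}\int_0^x\tau(Q_y)\,dy.$$

Every distribution drawn from prior $i$ has correlation curve exactly equal to $g(\theta_i)$. Let $\Delta$ be the total variation distance between the two prior-averaged distributions of $(X_1,e_1),\dots,(X_n,e_n)$.

**Lemma 4.1.** *If both priors are carried by $\mathcal P$, then*

$$R_n(\mathcal P)\ge\tfrac12|g(\theta_1)-g(\theta_0)|\,\big\{1-\Delta-C\omega\sqrt{n/N}\big\}.$$

**Proof.** Let $\beta_0=\theta_is_i/\tau_1$, which does not depend on $i$. Each complete cell to the left of $x$ contributes to $m(x)-\beta_0x$ an independent centered term of size at most $C\omega/N$. The incomplete cell contributes at most $C\omega/N$. Thus $E\{m(x)-\beta_0x\}^2\le C\omega^2/N$.

Let $P_i$ be the prior-averaged distribution of the sample, and let $P_i^*$ be its analogue with $m(x)$ replaced by $\beta_0x$. Given the $F_\ell$, condition (3.1) bounds the squared Hellinger distance between the two samples by $nJ\int\{m(x)-\beta_0x\}^2dx$. Total variation is convex and is at most the Hellinger distance. Hence $\|P_i-P_i^*\|\le C\omega\sqrt{n/N}$. Also $\|P_0^*-P_1^*\|=\Delta$. The lemma follows from

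$$E_0|\hat\rho(0)-g(\theta_0)|+E_1|\hat\rho(0)-g(\theta_1)|\ge|g(\theta_1)-g(\theta_0)|\,(1-\|P_0-P_1\|).\qquad\square$$

**4(b). Lipschitz constants larger than $n$.** Here the measures $\nu_i$ come from duality.

**Lemma 4.2.** *If $\kappa_k>1$, there are probability measures $\nu_0,\nu_1$ on $\mathcal Q$ with*

$$\int F^{\otimes k}\nu_0(dF)=\int F^{\otimes k}\nu_1(dF),\qquad \int\tau\,d\nu_0=\kappa_k\int\tau\,d\nu_1.$$

**Proof.** Rescaling $H$ in (3.2) shows that the distance in $C(\mathcal Q)$ from the constant $1$ to the subspace $\{H/\tau:H\in\mathcal H_k\}$ is $\epsilon=(\kappa_k-1)/(\kappa_k+1)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu=\mu^+-\mu^-$ of norm one that annihilates this subspace and has total mass $\epsilon$. Thus $\mu^\pm$ has mass $(1\pm\epsilon)/2$.

The positive measures $\tau^{-1}\mu^+$ and $\tau^{-1}\mu^-$ give the same integral to each $H\in\mathcal H_k$, including $H=1$. Divide them by their common mass to obtain $\nu_0$ and $\nu_1$. The first identity holds because bounded Lipschitz functions determine a measure. The second holds because $(1+\epsilon)/(1-\epsilon)=\kappa_k$. $\square$

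**Proposition 4.1.** *Let $\mathcal P_n$ be $\mathcal G_0(L_n)$ or $\mathcal V_0(L_n)$, and suppose $\kappa_k>1$. If $L_n^k/n^{k+1}\to\infty$, then $\liminf R_n(\mathcal P_n)\ge\Psi(\kappa_k)$. If $L_n^k/n^{k+1}$ is bounded away from zero, then $\liminf R_n(\mathcal P_n)>0$. Both statements also hold along subsequences.*

**Proof.** By (3.3) it suffices to treat $\mathcal G_0(L_n)$. Take the measures of Lemma 4.2 and any $Q_*$. For a small fixed $\zeta>0$ let

$$\phi(u)=\min\{1,\ u/\zeta,\ (1-u)/\zeta\},\qquad N=\lfloor\zeta L_n\rfloor.$$

Then $x\mapsto Q_x$ has Lipschitz constant at most $L_n$, and $n/N\to0$. As $\zeta\to0$ we have $s_0/s_1\to\kappa_k$. Take $\theta_1=\kappa_kt_{\kappa_k}$ and $\theta_0=\theta_1s_1/s_0$. Both lie in $(0,A]$ for small $\zeta$, and $\frac12\{g(\theta_1)-g(\theta_0)\}\to\Psi(\kappa_k)$ as $\zeta\to0$.

Given the covariates, residuals in different cells are independent. In a cell with observations at positions $u_1,\dots,u_s$, their joint distribution is

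$$\int\bigotimes_{t=1}^s\big[\{1-\phi(u_t)\}Q_*+\phi(u_t)F\big]\,\nu_i(dF).$$

If $s\le k$, expanding the product shows that this does not depend on $i$. Thus $\Delta$ is at most the probability that some cell contains more than $k$ observations. That probability is at most $n^{k+1}/N^k$. Apply Lemma 4.1, and let $n\to\infty$ and then $\zeta\to0$. This proves the first statement.

For the second, $n^{k+1}/N^k$ is bounded. If the sample size is replaced by a Poisson variable of mean $2n$, the cell counts become independent. They are then all at most $k$ with probability at least $\{1-(2n/N)^{k+1}\}^N$, which is bounded away from zero. The Poisson variable exceeds $n$ with probability tending to one. Hence $\limsup\Delta<1$, and Lemma 4.1 applies again. $\square$

**4(c). Lipschitz constants at most $n$.** We now prove the lower bounds on the risk in Theorem 2.1(a) and (b). For $\gamma\le3/4$ the bound $cn^{-1/2}$ follows from the normal linear submodel with variance $a^2$, by comparing $\theta=0$ with $\theta=n^{-1/2}$. In the other cases we allow crowded cells, but use a perturbation too small to be detected in them.

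Let $v_*=(a^2+b^2)/2$ and $\alpha=(b^2-a^2)/2$. For an integer $j\ge2$ and $0<\eta\le1/2$, use the construction of 4(a) with

$$Q_*=G_{v_*},\quad F=G_{v_*+\alpha\eta W},\quad \phi(u)=\min(u,1-u),\quad N=\lfloor L/(\alpha\eta)\rfloor,\quad\theta_i=a/s_i.$$

Here $W=l/j$ with probability $2^{1-j}\binom jl$, where $0\le l\le j$ is even under $\nu_0$ and odd under $\nu_1$. The moments of $W$ of order less than $j$ agree under the two measures. Both priors are carried by $\mathcal V_0(L)$, and $\omega\le C\eta$.

To bound the separation, put $S(w)=\int_0^1\{v_*+\alpha\eta w\phi(u)\}^{1/2}du$. The quantity $2^{j-1}|s_0-s_1|$ is the absolute $j$th difference of $S$ with step $1/j$. It equals $j^{-j}|S^{(j)}(w)|$ for some $w\in[0,1]$, and

$$|S^{(j)}(w)|\ge j!\,\Big|\binom{1/2}{j}\Big|\,(\alpha\eta)^j\,b^{1-2j}\,\frac{2^{-j}}{j+1}.$$

Now $j!\ge(j/3)^j$, $|\binom{1/2}j|\ge4^{-j}$ and $\theta_i\in[a/b,1]$. Therefore

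$$|g(\theta_1)-g(\theta_0)|\ge(c\eta)^j, \tag{4.1}$$

with $c$ independent of $j$ and $\eta$.

Next we bound $\Delta$, assuming $N\ge n$. The density of $G_{v_*+\alpha y}$ with respect to $Q_*$ is $1+y\psi$, where $|\psi|\le1$ and $\int\psi\,dQ_*=0$. Given the covariates, a cell with $n_1$ observations has residual density

$$f_i=E_{\nu_i}\prod_{t=1}^{n_1}\{1+\eta W\phi(u_t)\psi(e_t)\}\ge2^{-n_1}$$

with respect to $Q_*^{\otimes n_1}$. Expand the product. Terms with fewer than $j$ factors $\psi$ cancel in $f_0-f_1$, and the remaining terms are orthogonal. Hence

$$\int(\sqrt{f_0}-\sqrt{f_1})^2\,dQ_*^{\otimes n_1}\le2^{n_1}\sum_{s\ge j}\binom{n_1}{s}\eta^{2s}.$$

Since $n_1$ is binomial,

$$E\Big[2^{n_1}\binom{n_1}s\Big]=\binom ns\Big(\frac2N\Big)^s\Big(1+\frac1N\Big)^{n-s}\le\frac{3(2n/N)^s}{s!}.$$

Squared Hellinger distance is subadditive over the conditionally independent cells. Averaging over the covariates gives

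$$\Delta^2\le CN\,\frac{(2\eta^2n/N)^j}{j!}. \tag{4.2}$$

Suppose $3/4<\gamma<1$, and put $\lambda=L/n$. Let $j$ attain the minimum in (2.1). Since $r(\gamma)<1/2$, we have $j\ge2$ and $2j(1-\gamma)<1$. Take $\eta=c_1(\lambda^{j-1}/n)^{1/(3j-1)}$. Then

$$n/N\asymp\eta/\lambda=c_1(n\lambda^{2j})^{-1/(3j-1)}\to0,$$

and (4.2) gives $\Delta^2=O(n\eta^{3j-1}\lambda^{1-j})=O(c_1^{3j-1})$. For a small constant $c_1$, Lemma 4.1 and (4.1) give a lower bound of order $\eta^j\asymp n^{-r(\gamma)}$.

Suppose $L=n$. Fix $\eta$ so small that $N\ge n$ and the last term in the braces of Lemma 4.1 is at most $1/4$. Take $j=\lceil2\log n/\log\log n\rceil$. Then $j!=n^{2+o(1)}$, so $\Delta\to0$. By (4.1), the risk is at least $\exp(-C\log n/\log\log n)$. $\square$

**5. Estimation from clusters of observations. Consistency.** This section treats $\mathcal V(L)$ and $\mathcal G(L)$ together, with $\tau=\sigma$ and $\tau_1=\sigma_1$ in the first case. All limits are uniform over the class.

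**5(a). A preliminary estimate.** By (iii), there is a constant $C_0$, independent of $L$, that bounds both $|m|$ and $|m'|$.

**Lemma 5.1.** *There is an estimate $\hat m$ with $\sup|\hat m-m|\to0$ in probability, uniformly in $L$. In $\mathcal V(L)$ it can be chosen bounded by $C_0$, with Lipschitz constant $C_0$, and with $E\int(\hat m-m)^2\le Cn^{-2/3}$.*

**Proof.** Divide $[0,1]$ into $\lceil n^{1/3}\rceil$ equal blocks. In $\mathcal V(L)$ use the mean response in each block, or zero if the block is empty. The squared bias and the variance are both $O(n^{-2/3})$. Project this estimate in $L^2$ onto the closed convex set of functions bounded by $C_0$ with Lipschitz constant $C_0$. The set contains $m$, so the error does not increase. Within this set, a small $L^2$ distance implies a small uniform distance.

In $\mathcal G(L)$ consider the map $(Q,s)\mapsto Q(\cdot-s)$ on the compact set $\mathcal Q\times[-C_0,C_0]$. It is continuous in the Kolmogorov metric by (3.1). It is injective because $s$ is the location parameter of the image. Its inverse is therefore uniformly continuous.

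The average $\bar Q$ of $Q_x$ over a block belongs to $\mathcal Q$. By (3.1), the distribution of $Y$ given that $X$ is in the block is within $O(n^{-1/3})$ of $\bar Q(\cdot-m(x))$, for every $x$ in the block. By the Dvoretzky–Kiefer–Wolfowitz inequality and a union bound, the empirical distribution functions are consistent in all blocks simultaneously. In each block choose $(Q,s)$ whose image minimizes, to within $1/n$, the distance to the empirical distribution function, and put $\hat m=s$. $\square$

**5(b). The estimate of the curve.**

**Proposition 5.1.** *Let $\mathcal P_n$ be $\mathcal V(L_n)$ or $\mathcal G(L_n)$. If $L_n^{k-1}/n^k\to0$, then $\limsup R_n(\mathcal P_n)\le\Psi(\kappa_k)$.*

**Proof.** Fix $\kappa>\kappa_k$. There is $H\in\mathcal H_k$, with kernel $h$, such that

$$\tau(Q)\le H(Q)\le\kappa\tau(Q) \tag{5.1}$$

for all admissible residual distributions $Q$. In $\mathcal G(L)$ this is (3.2). In $\mathcal V(L)$, take the optimal $p$ in (2.2) and let $H(Q)$ be a suitable constant multiple of $p(\int\min(y^2,T)\,dQ)$. Truncation changes the variance by at most $M/T$, so (5.1) holds for a large fixed $T$.

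Divide $[0,1]$ into a fixed number of intervals $B$ of length $\beta$. Divide each interval into cells of length $\delta=\delta_n$, chosen so that

$$L_n\delta\to0,\qquad n^k\delta^{k-1}\to\infty.$$

Define

$$U_B=\frac{(n-k)!}{n!\,\beta\delta^{k-1}}\sum h(e_{i_1},\dots,e_{i_k})\,1\{X_{i_1},\dots,X_{i_k}\text{ lie in one cell of }B\},$$

where the sum runs over ordered tuples of distinct indices.

The mean of $U_B$ is the average over the cells of $H(\bar Q)$, where $\bar Q$ is the average of $Q_x$ over a cell. Each $\bar Q$ is admissible. Since $L_n\delta\to0$, we have $\tau(\bar Q)=\tau(x)+o(1)$ throughout its cell. With $\bar\tau_B=\beta^{-1}\int_B\tau(x)\,dx$, it follows from (5.1) that

$$EU_B=\kappa_B\bar\tau_B+o(1)\quad\text{for some nonrandom }\kappa_B\in[1,\kappa].$$

Disjoint tuples give independent terms. There are $O(n^{2k-s})$ pairs of tuples with $s\ge1$ common indices. For such a pair both indicators equal one with probability $\beta\delta^{2k-s-1}$. Therefore

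$$\operatorname{var}U_B=O\Big(\sum_{s=1}^kn^{-s}\delta^{1-s}\Big)=O(n^{-1}+n^{-k}\delta^{1-k})\to0.$$

Let $\hat U_B$ be the same statistic computed from the residuals $Y_i-\hat m(X_i)$. Because $h$ is Lipschitz, $|\hat U_B-U_B|$ is at most a constant times $\sup|\hat m-m|$ times the statistic with kernel $1$. The latter has mean one. Thus $\hat U_B=\kappa_B\bar\tau_B+o_P(1)$.

The increment of $m$ over $B$ is $\tau_1^{-1}\int_B\theta\tau=\tau_1^{-1}\beta\bar\tau_B\theta(x_B)$ for some $x_B\in B$. Let $\hat t_B$ be $\tau_1$ times the increment of $\hat m$ over $B$, divided by $\beta\hat U_B$, and put $\hat t_B=0$ if $\hat U_B\le0$. Then $\hat t_B=t_B+o_P(1)$, where $t_B=\theta(x_B)/\kappa_B$. Our estimate is

$$\hat\rho(x)=\tfrac12\{g(\hat t_B)+g(\kappa\hat t_B)\},\qquad x\in B.$$

The value $\rho(x_B)=g(\kappa_Bt_B)$ lies between $g(t_B)$ and $g(\kappa t_B)$. By (2.3) it is within $\Psi(\kappa)$ of their midpoint. Since $|g'|\le1$,

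$$\sup|\hat\rho-\rho|\le\Psi(\kappa)+A\beta+o_P(1).$$

The loss is at most $2$, so we may take expectations. Now let $\beta\downarrow0$ and $\kappa\downarrow\kappa_k$. $\square$

**Proof of Theorem 2.1(c), Corollary 2.1 and Theorem 3.1.** Propositions 4.1 and 5.1 give the limits under (2.4); when $\kappa_k=1$ no lower bound is needed. For a finite degree $d$, sufficiency is Proposition 5.1 with $k=d$. Necessity is vacuous for $d=1$, and otherwise follows from Proposition 4.1 with $k=d-1$.

In the remaining cases $\kappa_k>1$ for all $k$, and $\kappa_k\to1$. If $\limsup(\log L_n/\log n)\le1$, Proposition 5.1 applies for every $k$, so the risk tends to zero. Otherwise Proposition 4.1 applies for some $k$ along a subsequence. $\square$

**6. Estimation of constant curves. Rates.** It remains to prove the upper bounds on the risk in Theorem 2.1(a) and (b). Here $1\le L\le n$, and we write $\lambda=L/n$.

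**6(a). Reduction to an integral.** Let $w(x)=x(1-x)$. Integration by parts gives $\int wm'=E\{(2X-1)Y\}$. For a constant curve, therefore,

$$\theta=\frac{\sigma_1E\{(2X-1)Y\}}{I},\qquad I=\int_0^1w\sqrt v\ \ge\ a/6.$$

Replace the expectation by a sample mean and $I$ by $\max(\hat I,a/6)$. The resulting estimate satisfies

$$E|\hat\rho-\rho|\le Cn^{-1/2}+C\,E\min(1,|\hat I-I|). \tag{6.1}$$

To construct $\hat I$, take three disjoint parts of the sample, each of size $\lfloor n/3\rfloor$. Compute $\hat m$ of Lemma 5.1 from the first part and condition on it. For the other observations put $Z=\{Y-\hat m(X)\}^2$. Then

$$z(x)=E(Z\mid X=x)=v(x)+\{\hat m(x)-m(x)\}^2$$

has Lipschitz constant at most $CL$ and takes values in $[a^2,z^*]$, where $z^*=b^2+4C_0^2$. Also $E(Z^2\mid X)\le C$. The difference $|\int w\sqrt z-I|$ is at most $\int(\hat m-m)^2/(2a)$, which has mean $O(n^{-2/3})$. It is thus enough to estimate $\int w\sqrt z$.

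**6(b). An expansion over scales.** Consider nested partitions of $[0,1]$ into cells of lengths $\delta_l=2^{-l}\delta_0$, $l\ge0$, and put $\eta_l=L\delta_l$. Let $z_l$ be the average of $z$ over the cells of level $l$. In each of the two cases below we choose $\delta_0$ and a function $\tilde z$, not depending on the third part of the sample, such that

$$\eta_0\le1,\qquad a^2\le\tilde z\le z^*,\qquad|z-\tilde z|\le C\eta_0,\qquad|z/\tilde z-1|\le q<1. \tag{6.2}$$

We condition on $\tilde z$ as well. The binomial series gives

$$\Big|\int w\sqrt z-\sum_{j=0}^K\int w_j(z-\tilde z)^j\Big|\le\frac{Cq^{K+1}}{1-q},\qquad w_j=\binom{1/2}j\,w\,\tilde z^{1/2-j}. \tag{6.3}$$

The term $j=0$ is known. The term $j=1$ is estimated with error $O(n^{-1/2})$ by averaging $w_1(X)Z$ over the third part and subtracting $\int w_1\tilde z$.

For the other terms put $u_0=z_0-\tilde z$ and $u_l=z_l-z_{l-1}$ for $l\ge1$. Then $|u_l|\le C\eta_l$ and $z-\tilde z=\sum_lu_l$. The $j$th term of (6.3) is the sum, over $\mathbf l=(l_1,\dots,l_j)$, of

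$$T_{\mathbf l}=\int w_j\prod_{i=1}^ju_{l_i},\qquad\text{where}\quad|T_{\mathbf l}|\le C^j\Pi,\quad\Pi=\prod_{i=1}^j\eta_{l_i}.$$

Split the third part into $K$ groups of size $n'\ge n/(4K)$. From group $i$ form the unbiased estimates

$$\hat z^{(i)}_l(x)=\frac1{n'\delta_l}\sum Z\,1\{X\text{ is in the cell of level }l\text{ containing }x\}, \tag{6.4}$$

and the corresponding $\hat u^{(i)}_l$. By independence of the groups,

$$\hat T_{\mathbf l}=\int w_j\prod_{i=1}^j\hat u^{(i)}_{l_i}$$

is unbiased for $T_{\mathbf l}$. The estimate $\hat I$ is the sum of the estimates for $j=0,1$ and of finitely many retained $\hat T_{\mathbf l}$ with $2\le j\le K$.

**Lemma 6.1.** *For $S\subset\{1,\dots,j\}$ write $s=|S|$ and $\Pi_S=\prod_{i\in S}\eta_{l_i}$. Then*

$$\operatorname{var}\hat T_{\mathbf l}\le(CK)^j\sum_{S\ne\emptyset}V_S,\qquad V_S=\frac{\lambda^{s-1}}n\cdot\frac{\min_{i\in S}\eta_{l_i}}{\Pi_S}\cdot\Pi_{S^c}^2.$$

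**Proof.** The error $\xi_i(x)=\hat u^{(i)}_{l_i}(x)-u_{l_i}(x)$ is a centered average of $n'$ copies of $ZD_{l_i}(x,X)$, where

$$|D_l(x,y)|\le\delta_l^{-1}1\{|x-y|\le2\delta_l\}.$$

Expanding the product expresses $\hat T_{\mathbf l}-T_{\mathbf l}$ as the sum over nonempty $S$ of the uncorrelated terms $\int W_S\prod_{i\in S}\xi_i$. Here $W_S=w_j\prod_{i\notin S}u_{l_i}$, so $|W_S|\le C^j\Pi_{S^c}$.

The term for $S$ is an average over the $(n')^s$ ways of taking one observation from each group in $S$. The quantity averaged is the kernel

$$f=\int W_S(x)\prod_{i\in S}Z_iD_{l_i}(x,X_i)\,dx,$$

centered in each of its arguments. These centered kernels are uncorrelated, and centering does not increase the second moment. The term therefore has variance at most $(n')^{-s}Ef^2$.

We have $\int|D_l(x,y)D_l(x',y)|\,dy\le4\delta_l^{-1}1\{|x-x'|\le4\delta_l\}$. Integrating the product of these bounds over $x$ and $x'$ gives

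$$Ef^2\le C^j\,\Pi_{S^c}^2\,\min_{i\in S}\delta_{l_i}\prod_{i\in S}\delta_{l_i}^{-1}.$$

Now substitute $\delta_l=\eta_l/L$. $\square$

**6(c). The case $\gamma<1$.** Put $\epsilon=n^{-r(\gamma)}\ge n^{-1/2}$. By (2.1),

$$\lambda^{s-1}/n\le\epsilon^{3-1/s}\quad\text{for every integer }s\ge1. \tag{6.5}$$

Take $K=\lceil8/(1-\gamma)\rceil$ and $\delta_0=1/\lceil L\lambda^{-1/4}\rceil$. Then $\eta_0\asymp\lambda^{1/4}$, $\eta_0^K\le n^{-2}$, and there are at most $n$ cells of level zero.

For $\tilde z$ we use the standard median of means device. Split the second part of the sample into $2K+1$ groups, and form the estimate (6.4) of $z_0$ from each. Let $\tilde z$ be their median, truncated to $[a^2,z^*]$. By Chebyshev's inequality, one group misses $z_0$ in a given cell by more than $\eta_0$ with probability $O(\lambda/\eta_0^3)=O(\eta_0)$. The median does so with probability $O(\eta_0^{K+1})$.

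Outside an event of probability $O(1/n)$, therefore, (6.2) holds with $q=C\eta_0$. This event is negligible in (6.1), and so is the remainder in (6.3).

Fix $2\le j\le K$. Given $\mathbf l$, let $l^*=\max_il_i$. Call $(l^*-l_1,\dots,l^*-l_j)$ the *shape* of $\mathbf l$, and let $D$ be the sum of its entries. Then $\Pi=2^D\eta_{l^*}^j$. At most $(1+D)^{j-1}$ shapes have a given $D$. Within one shape, the values of $\Pi$ form a geometric sequence of ratio $2^{-j}$. We retain $\mathbf l$ when

$$\Pi\ge\epsilon(1+D)^{-j-1}. \tag{6.6}$$

The sum of $\Pi$ over the discarded terms is at most

$$\sum_{D\ge0}(1+D)^{j-1}\cdot2\epsilon(1+D)^{-j-1}=O(\epsilon).$$

This bounds the bias.

For a retained term, $2^{-l^*}\ge\Pi\ge n^{-1/2}(1+jl^*)^{-j-1}$. Hence $l^*=O(\log n)$, there are $O((\log n)^j)$ retained terms, and each has $\epsilon/\Pi=O((\log n)^{j+1})$. By Lemma 6.1 and Minkowski's inequality, it remains to bound the sum of $V_S^{1/2}$ over retained $\mathbf l$ and nonempty $S$.

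If $S$ is a proper subset, then $\min_S\eta_{l_i}\le\Pi_S^{1/s}$, $\Pi_S\ge\Pi$ and $\Pi_{S^c}\le\eta_0$. By (6.5),

$$V_S\le\epsilon^2(\epsilon/\Pi)^{1-1/s}\eta_0^2.$$

Since $\eta_0$ decreases as a power of $n$, these terms contribute $o(\epsilon)$ in all.

If $S=\{1,\dots,j\}$, then $\min_S\eta_{l_i}=2^{-D/j}\Pi^{1/j}$, and (6.5) gives

$$V_S\le\epsilon^2\,2^{-D/j}(\epsilon/\Pi)^{1-1/j}.$$

Because $j\ge2$, the square roots of these bounds grow geometrically with $l^*$ within a shape. By (6.6), their sum over the retained members of that shape is $O(\epsilon\,2^{-D/(2j)}(1+D)^{(j+1)/2})$. The sum over all shapes is $O(\epsilon)$.

Summing over the finitely many $j$ and using (6.1) gives risk $O(\epsilon)$. This proves Theorem 2.1(a).

**6(d). The case $\gamma=1$.** Take $\delta_0=1/n$ and $\tilde z\equiv z^*$. Then $\lambda=1$, $\eta_l=2^{-l}$, and (6.2) holds with $q=1-a^2/z^*$. Let $K=\lfloor\log n/(4\log\log n)\rfloor$. Retain $\mathbf l$ when $\sum_il_i\le C_1K$, where $C_1$ is a fixed integer. For large $C_1$, the discarded terms contribute at most

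$$\sum_{j=2}^KC^j\,2^{-C_1K/2}\Big(\sum_{l\ge0}2^{-l/2}\Big)^j\le2^{-K}.$$

At most $K2^{(C_1+1)K}$ terms are retained. By Lemma 6.1, each has variance at most $(2CK)^K2^{C_1K}/n$. Since $K^K\le n^{1/4}$ and $2^K=n^{o(1)}$, their sum has standard deviation at most $n^{-3/8+o(1)}$.

By (6.1) and (6.3), the risk is $O(q^K+2^{-K}+n^{-1/3})$. For large $n$ this is at most $\exp(-c\log n/\log\log n)$, which completes the proof of Theorem 2.1. $\square$

**7. Equally spaced covariates.** Bjerve and Doksum consider fixed as well as random covariates. The clusters used above are absent from an equally spaced design, and the range of consistency is smaller.

**Proposition 7.1.** *Suppose that independent responses are observed at $x_i=i/n$, $i=1,\dots,n$. The minimax risk under (i)–(iii) tends to zero if and only if $L_n=o(n)$.*

**Proof.** Suppose $L_n\ge c_1n$ along a subsequence, where we may take $0<c_1\le b^2-a^2$. Use normal residuals and $m(0)=0$. Compare the model $v\equiv a^2$, $\theta\equiv1$ with the model

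$$v(x)=a^2+c_1\operatorname{dist}(nx,\mathbb Z),\qquad\theta\equiv a\Big/\int_0^1\sqrt v.$$

The second value of $\theta$ is less than one and does not depend on $n$. The two models have the same means and variances at every $x_i$, so the data have the same distribution under both.

Conversely, suppose $L_n=o(n)$. Choose $k_n\to\infty$ with $k_nL_n/n\to0$, and split the sample into runs of $k_n$ consecutive observations. The sample standard deviation of a run estimates $\sigma$ throughout that run with mean absolute error $O(k_n^{-1/2}+k_nL_n/n)$. Its average over the runs in an interval $B$ is therefore consistent for $\bar\tau_B$. Use this average in place of $\hat U_B$ in the proof of Proposition 5.1, with $\kappa=1$. The block means of Lemma 5.1 again provide $\hat m$. $\square$

Thus at $L_n=n$ the curve can be estimated consistently from random covariates but not from equally spaced ones.

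**8. Examples.**

**8(a). The size of the limiting risk.** For the standard curve,

$$\kappa_1=\frac{a+b}{2\sqrt{ab}}.$$

The tangent to $\sqrt v$ at $v=ab$ attains this value. Conversely, a linear $p$ satisfying (2.2) has

$$\sqrt{ab}\le p(ab)=\frac{b\,p(a^2)+a\,p(b^2)}{a+b}\le\frac{2\kappa ab}{a+b}.$$

Take $a=1$ and $b=10$. For every $\gamma>2$ the limiting risk is $\Psi(\kappa_1)\approx0.105$, even when the curve is known to be constant.

Numerically, the optimal quadratic is $p(v)\approx1.0767+0.23938v-0.0015015v^2$. The ratio $p(v)/\sqrt v$ alternates between $\kappa_2\approx1.315$ and $1$ at $v\approx1,\ 4.96,\ 48.2,\ 100$. For $3/2<\gamma<2$ the limiting risk is therefore about $0.052$.

**8(b). The choice of scale parameter.** Take $\mathcal Q=\mathcal N$, with the mean or the median as location. Let $t=(v-a^2)/(b^2-a^2)$ be the mixing weight, and let $e_1,e_2,\dots$ be independent with distribution $G_v$. By Section 3, a nonconstant scale parameter has finite degree exactly when it is a polynomial in $t$, and the two degrees then agree.

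The mean absolute deviation $E|e_1|$ is linear in $t$. Gini's mean difference $E|e_1-e_2|$ is quadratic, with leading coefficient proportional to $\sqrt2(a+b)-2\sqrt{a^2+b^2}\ne0$. The parameter

$$E\min_{i\le d}|e_i|=\int_0^\infty P(|e_1|>y)^d\,dy$$

has degree $d$, since $P(|e_1|>y)$ is affine and strictly increasing in $t$.

The standard deviation is not a polynomial in $t$, and neither is the interquartile range $2y(t)$. Indeed, with $\Phi$ the standard normal distribution function,

$$(1-t)\Phi(y(t)/a)+t\,\Phi(y(t)/b)=3/4,\qquad0\le t\le1.$$

If the nonconstant function $y$ were a polynomial, this identity would extend by analyticity to all real $t$. But its left side would then tend to $0$ or $1$ as $t\to\infty$.

Theorem 3.1 now gives the following table.

| Scale parameter | $R_n(\mathcal G(L_n))\to0$ if and only if |
|---|---|
| Mean absolute deviation | always |
| Gini's mean difference | $L_n=o(n^2)$ |
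| Mean of the least of $d\ge2$ absolute residuals | $L_n=o(n^{d/(d-1)})$ |
| Standard deviation | $L_n\le n^{1+o(1)}$ |
| Interquartile range | $L_n\le n^{1+o(1)}$ |

By Proposition 2 of Bjerve and Doksum, all of these curves equal the ordinary correlation coefficient at the bivariate normal distribution. In the present model, the two scale parameters they used are those in the table that tolerate the least roughness.
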